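\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\ord}{ord}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{The exact range of minimal times for relative controllability of discrete linear systems with a single delay}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the real system $y(r+1)=Ay(r)+By(r-p)+Cu(r)$ in dimension $d$, with $p\ge1$ and $\rank C=k<d$. Let $c$ be the codimension of the controllable subspace of $(A,C)$. For all $d,k,c,p$ we determine exactly which integers occur as the minimal time of relative controllability. The answer changes at $p=d-k-\min\{c,1\}$. Below this threshold the largest minimal time is $(d-k)(p+1)+1$, even when $(A,C)$ is controllable. From the threshold on it is $d-k+1$ for $c=0$, and $d-k+1+p\min\{d-k,2c-1\}$ for $c\ge1$. The Kalman-type rank condition of Asadzade and Mahmudov is valid from the threshold on, and has counterexamples for all data below it. We also obtain a control function and the exact range of critical times for differential systems with a single delay.
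\end{abstract}

\section{Introduction}\label{sec1}

We use the following conventions.
\begin{itemize}
\item $\Z_a^b$ is the set of integers $r$ with $a\le r\le b$, and $I$ is an identity matrix.
\item $\PP_j$ is the space of real polynomials in $s,t$ of total degree at most $j$.
\item A list whose last index is smaller than its first is empty.
\end{itemize}

Our object of study is the system
\begin{equation}\label{sys}
\begin{cases}
y(r+1)=Ay(r)+By(r-p)+Cu(r), & r\in\Z_0^\infty,\\
y(r)=\psi(r), & r\in\Z_{-p}^0,
\end{cases}
\end{equation}
with an integer $p\ge1$, matrices $A,B\in\R^{d\times d}$, and $C\in\R^{d\times k}$ of rank $k$, where $1\le k<d$. Dependent columns of $C$ can always be deleted, and one step suffices when $\rank C=d$. The system is \emph{relatively controllable at time} $r_1$ if every history $\psi$ can be steered to every value of $y(r_1)$. The least such $r_1$ is the \emph{minimal time} $r^*$. We put $r^*=\infty$ if there is none.

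Our aim is to find all possible values of $r^*$, taking into account how much of the state the undelayed part already controls. Put
\[
c=d-\rank[C,AC,\dots,A^{d-1}C]\in\Z_0^{d-k}.
\]
We call $c$ the \emph{defect} and $(d,k,c,p)$ the \emph{data} of the system.

Let $X_n=0$ for $n<0$, $X_0=I$, and $X_{n+1}=AX_n+BX_{n-p}$ for $n\ge0$. Thus $X_n=Y_p^{A,B}(n-p)$ in the notation of Mahmudov \cite{Mah}. If $y_\psi$ is the solution for $u=0$, then
\begin{equation}\label{sol}
y(r)=y_\psi(r)+\sum_{n=0}^{r-1}X_nCu(r-1-n).
\end{equation}

For $A=I$ and $k=1$, Dibl\'ik, Khusainov and R\r{u}\v{z}i\v{c}kov\'a \cite{DKR} proved that $r^*$ is finite exactly when $(B,C)$ is controllable, and that then $r^*=(d-1)(p+1)+1$. See also \cite{Dib}. Shi, Xie and Luo \cite{SXL} showed that a finite horizon decides controllability of systems with a state delay. The closest general result is due to Mazanti \cite{Maz}, who treats several real delays. For \eqref{sys}, his results give the criterion $\rank[X_0C,\dots,X_{r_1-1}C]=d$ and, when $r^*$ is finite, the bound
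\begin{equation}\label{maz}
r^*\le(d-1)(p+1)+1.
\end{equation}
He also studies how rational relations between the delays affect controllability. Controllability indices of differential delay systems are studied in \cite{SLR}.

Let $\Q(r;i)$ be the sum of all products of $r$ factors from $\{A,B\}$ in which $B$ occurs $i$ times, with $\Q(0;0)=I$. The main theorem of Asadzade and Mahmudov \cite[Theorem 3.4]{AM} asserts that relative controllability is equivalent to
\begin{equation}\label{am}
\rank S=d,\qquad r_1\ge\Big(\frac dk-1\Big)(p+1)+1,
\end{equation}
where $S=[\Q(r;i)C:0\le i\le r\le d-1]$. This assertion needs correction. The rank condition is not sufficient in general, and the stated time can be too large or too small (Example~\ref{ex1}).

To describe what replaces \eqref{maz} and \eqref{am}, set
\[
q=p+1,\qquad D=d-k,\qquad \eps=\min\{c,1\}.
\]
Call the delay \emph{long} if $p\ge D-\eps$, and \emph{short} otherwise. Define
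\[
\beta=\begin{cases}D&\text{for a short delay},\\
\min\{D,\,2c-\eps\}&\text{for a long delay},\end{cases}
\]
\[
\Lambda=\{(a,b)\in(\Z_0^\infty)^2:\ a+b\le D,\ b\le\beta\},\qquad
\T=\{a+bq:(a,b)\in\Lambda\}.
\]
Our main result, Theorem~\ref{main}, says that the finite minimal times of systems with data $(d,k,c,p)$ are exactly the integers $N$ satisfying
\begin{equation}\label{range}
N-1\in\T,\qquad kN\ge d,\qquad\text{and}\quad k(N-q)\ge c\ \text{ if }c\ge1.
\end{equation}
The largest is $D+1+p\beta$. For a long delay and $c\ge1$, the coefficient $d-1$ of $p$ in \eqref{maz} is thus replaced by at most $2c-1$, however large the dimension. For a short delay, a small defect does not improve the worst case at all.

Section~\ref{sec2} sets up the generating series. Section~\ref{sec3} proves the rank condition, and Section~\ref{sec4} determines the minimal times. A control function and examples follow in Sections~\ref{sec5} and~\ref{sec6}.

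\section{Preliminaries}\label{sec2}

Consider the formal power series
\[
F(s,t)=(I-sA-tB)^{-1}C=\sum_{a,b\ge0}\Q(a+b;b)C\,s^at^b,
\qquad F_\eta=\eta^\top F\quad(\eta\in\R^d).
\]
The recursion for $X_n$ gives $F(z,z^q)=\sum_{n\ge0}X_nCz^n$.

\begin{definition}
For a scalar or vector series $f(s,t)$, its \emph{order} $\ord f$ is the least exponent occurring in $f(z,z^q)$, and is $\infty$ if $f(z,z^q)=0$. If $f\ne0$, its \emph{leading pair} is $(a,b)$, where $b$ is the least exponent of $t$ in $f$ and $a$ is the least exponent of $s$ in the coefficient of $t^b$.
\end{definition}

Let $\mathcal W(r_1)$ be the space of values $y(r_1)$ reachable from $\psi=0$. By \eqref{sol}, relative controllability at time $r_1$ means $\mathcal W(r_1)=\R^d$, and
\begin{equation}\label{dual}
\eta\perp\mathcal W(r_1)\iff\ord F_\eta\ge r_1,
\qquad r^*=1+\sup_{\eta\ne0}\ord F_\eta.
\end{equation}

\begin{lemma}\label{deg}
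If $F_\eta\neq0$, its leading pair $(a,b)$ satisfies $a+b\le D$. If $\ord F_\eta$ is finite, it equals $a'+b'q$ for some integers $a',b'\ge0$ with $a'+b'\le D$.
\end{lemma}

\begin{proof}
Choose coordinates in which $C=\binom I0$, and partition $F=\binom{F_1}{F_2}$ and $L=sA+tB$ accordingly. Then $F_1(0,0)=I$ and $(I-L_{22})F_2=L_{21}F_1$. With $\delta=\det(I-L_{22})$ we obtain
\[
F=\begin{pmatrix}\delta I\\ \operatorname{adj}(I-L_{22})L_{21}\end{pmatrix}\cdot\delta^{-1}F_1 .
\]
The first factor has entries in $\PP_D$. The second is a square matrix series with constant term $I$, so multiplication by it changes neither orders nor leading pairs.
\end{proof}

The following notion lets us build systems from polynomials.

\begin{definition}
A list $(f_0,\dots,f_j)$ in $\R[s,t]$ is \emph{admissible} if $f_0(0,0)=1$ and each $f_i$ with $i\ge1$ is a real linear combination of $sf_0,\dots,sf_j,tf_0,\dots,tf_j$.
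\end{definition}

\begin{lemma}\label{list}
An admissible list defines a system with $d=j+1$, $k=1$ and $F=(f_0,\dots,f_j)^\top/f_0$. Its defect is $j+1-\dim\operatorname{span}\{f_i(s,0)\}$. Its minimal time is one plus the supremum of the orders of the nontrivial linear combinations of the $f_i$. In particular, if the $f_i$ have distinct finite orders, then $r^*=1+\max_i\ord f_i$.
\end{lemma}

\begin{proof}
Let row $0$ of $A$ and of $B$ be zero. For $i\ge1$, let $A_{il}$ and $B_{il}$ be the coefficients of $sf_l$ and $tf_l$ in a representation of $f_i$. With $C=(1,0,\dots,0)^\top$ we have $(I-sA-tB)(f_0,\dots,f_j)^\top=f_0C$. Now use \eqref{dual} and $c=\dim\{\eta:F_\eta(s,0)=0\}$.
\end{proof}

We also use direct sums of systems with the same delay and separate inputs. The numbers $d,k,c$ then add, and $r^*$ is the largest minimal time of the summands.

\section{Kalman type rank condition}\label{sec3}

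The key estimate bounds the number of delayed steps by the defect alone.

\begin{lemma}\label{key}
If $F_\eta\ne0$ has leading pair $(a,b)$ with $b\ge1$, then $b\le2c-1$.
\end{lemma}

\begin{proof}
Let $R=(\lambda I-A)^{-1}$ and consider the rational row vectors
\begin{equation}\label{phi}
\phi_i=\eta^\top R(BR)^i=\sum_{l\ge0}\eta^\top\Q(l+i;i)\lambda^{-l-i-1}.
\end{equation}
By assumption, $\phi_iC=0$ for $i<b$ and $\phi_bC\ne0$. The rows $\phi_0,\dots,\phi_{b-1}$ are linearly independent over $\R(\lambda)$. Indeed, if one of them lay in the span of its predecessors, that span would be invariant under right multiplication by $BR$. It would then contain $\phi_b$, giving $\phi_bC=0$.

Write the Smith form of $K=[\lambda I-A,\ C]$ as $K=U_1[\Sigma,\ 0]U_2$, with $U_1,U_2$ unimodular and $\Sigma$ diagonal. The polynomial $\chi=\det\Sigma$ is the greatest common divisor of the maximal minors of $K$. By the Kalman decomposition and the Hautus test \cite{Kai}, it is the characteristic polynomial of the uncontrollable part of $(A,C)$. Thus $\deg\chi=c$. The matrix
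\[
H=U_2^{-1}\begin{pmatrix}\Sigma^{-1}\\0\end{pmatrix}U_1^{-1}
\]
satisfies $KH=I$. Every minor of $\Sigma^{-1}$ becomes a polynomial after multiplication by $\chi$. By the Cauchy--Binet formula, so does every minor of $H$.

For $1\le j\le b$, let $\Phi_j$ have rows $\phi_0,\dots,\phi_{j-1}$, and let $\Psi_j$ have rows $\eta^\top,\phi_0B,\dots,\phi_{j-2}B$. Then $\Phi_jK=[\Psi_j,\ 0]$, so
\[
\Phi_j=[\Psi_j,\ 0]H.
\]
The matrix $\Psi_1$ is constant. For $j\ge2$, each $j\times j$ minor of $\Psi_j$ is a constant linear combination of the maximal minors of $\Phi_{j-1}$. By induction and Cauchy--Binet, $\chi^j$ times any $j\times j$ minor of $\Phi_j$ is a polynomial.

Take a nonzero $b\times b$ minor $\mu$ of $\Phi_b$. By \eqref{phi}, $\mu=O(\lambda^{-b(b+1)/2})$ at infinity. Therefore
\[
0\le\deg(\chi^b\mu)\le bc-\frac{b(b+1)}2,
\]
which gives $b\le2c-1$.
\end{proof}

\begin{theorem}\label{rank}
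For every $r_1\ge1$, the space $\mathcal W(r_1)$ is the column space of
\begin{equation}\label{test1}
[X_nC:\ n\in\T,\ n<r_1].
\end{equation}
If the delay is long, it is also the column space of
\begin{equation}\label{test2}
[\Q(a+b;b)C:\ (a,b)\in\Lambda,\ a+bq<r_1].
\end{equation}
In each case, \eqref{sys} is relatively controllable at time $r_1$ if and only if the matrix has rank $d$.
\end{theorem}

\begin{proof}
Suppose first that the delay is long, and let $F_\eta\ne0$ have leading pair $(a,b)$. Lemmas~\ref{deg} and~\ref{key} give $(a,b)\in\Lambda$.

If $b\ge1$, then $a\le D-1$. If $b=0$, then $a$ is the least index with $\eta^\top A^aC\ne0$. The ranks of $[C,\dots,A^jC]$ increase strictly from $k$ until they reach $d-c$, so in this case $a\le D-c$. In both cases
\begin{equation}\label{small}
a\le D-\eps<q.
\end{equation}
Every other monomial $s^{a'}t^{b'}$ of $F_\eta$ has $b'>b$, or $b'=b$ and $a'>a$. By \eqref{small}, it satisfies $a'+b'q>a+bq$. Hence $\ord F_\eta=a+bq\in\T$, and $\eta^\top$ annihilates \eqref{test2} exactly when $\ord F_\eta\ge r_1$. This equivalence also holds when $F_\eta=0$. The assertion on \eqref{test2} now follows from \eqref{dual}.

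For a short delay, every finite value of $\ord F_\eta$ lies in $\T$ by Lemma~\ref{deg}. So for either kind of delay, $\eta^\top$ annihilates \eqref{test1} exactly when $\ord F_\eta\ge r_1$. Apply \eqref{dual} again.
\end{proof}

\section{The minimal time of the delay discrete system}\label{sec4}

We first prepare two constructions. The first attains the bound of Lemma~\ref{key}. It amounts to a nilpotent matrix pencil of odd size; for earlier work on spaces of nilpotent matrices, see \cite{CRT}.

\begin{lemma}\label{core}
Let $\nu\ge1$, $x_0=1$ and $w_{-1}=0$. Define polynomials by
\[
(\nu-i)w_i=tx_i-isw_{i-1},\qquad x_{i+1}=sx_i+tw_i\qquad(0\le i<\nu),
\]
and $w_\nu=tx_\nu-\nu sw_{\nu-1}$. Then
\[
x_i\equiv s^i \pmod t\quad(0\le i\le\nu),\qquad
w_i\equiv s^it/\nu \pmod{t^2}\quad(0\le i<\nu),
\]
and $w_\nu=t^{2\nu+1}/\nu!$.
\end{lemma}

\begin{proof}
The congruences follow by induction. Give $s$ weight $2$ and $t$ weight $1$. Then $x_i$ and $w_i$ are homogeneous of weights $2i$ and $2i+1$. Also $w_\nu(0,t)=t^{2\nu+1}/\nu!$. It therefore suffices to show that $t^{2\nu+1}$ divides $w_\nu(1,t)$.

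The operator $(\mathcal Lh)(\xi)=(\nu-\xi)h(\xi)+\xi h(\xi-1)$ sends $\xi^j$ to $(\nu-j)\xi^j$ plus terms of lower degree. So it is invertible on polynomials of degree at most $j$ whenever $j<\nu$. Starting from $g_0=1$, we can thus solve successively
\[
\mathcal Lh_j=g_j,\qquad g_{j+1}(\xi+1)-g_{j+1}(\xi)=h_j(\xi),\qquad g_{j+1}(0)=0\qquad(0\le j<\nu),
\]
with $\deg g_j,\deg h_j\le j$. Put
\[
\tilde x_i=\sum_{j=0}^{\nu}g_j(i)t^{2j},\qquad \tilde w_i=\sum_{j=0}^{\nu-1}h_j(i)t^{2j+1}.
\]
Then $\tilde x_0=1$, $\tilde x_{i+1}=\tilde x_i+t\tilde w_i$, and
\begin{equation}\label{cong}
(\nu-i)\tilde w_i\equiv t\tilde x_i-i\tilde w_{i-1}\pmod{t^{2\nu+1}}.
\end{equation}
By induction, $x_i(1,t)\equiv\tilde x_i$ for $0\le i\le\nu$ and $w_i(1,t)\equiv\tilde w_i$ for $0\le i<\nu$, modulo $t^{2\nu+1}$. The case $i=\nu$ of \eqref{cong} gives $w_\nu(1,t)\equiv0$.
\end{proof}

The second construction turns an interpolation set into a system. Its algebraic part is a classical case of the Hilbert--Burch theorem for points in the plane \cite[Chapter 3]{Eis}. We will place the points on a prescribed curve, in the spirit of determinantal representations of plane curves \cite{Bea}.

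\begin{lemma}\label{points}
Let $D\ge1$, and let $Z\subset\R^2\setminus\{(0,0)\}$ be a set for which restriction $\PP_{D-1}\to\R^Z$ is bijective. Then $W_Z=\{f\in\PP_D:f|_Z=0\}$ has an admissible basis of length $D+1$. The defect of the resulting system is the number of points of $Z$ on the line $t=0$.
\end{lemma}

\begin{proof}
We have $\PP_D=\PP_{D-1}\oplus W_Z$. Hence $\dim W_Z=D+1$, and every polynomial reduces, modulo the ideal generated by $W_Z$, to an element of $\PP_{D-1}$. A polynomial vanishing on $Z$ must reduce to $0$. Some such polynomial is nonzero at the origin, so the same is true of some element of $W_Z$. Choose a basis of $W_Z$ with $f_0(0,0)=1$ and $f_i(0,0)=0$ for $i\ge1$.

Suppose $sf=tg$ with $f,g\in W_Z$. Then $f=th$ and $g=sh$ for some $h\in\PP_{D-1}$. Since $Z$ omits the origin, $h$ vanishes on $Z$, so $h=0$. Thus $sW_Z+tW_Z$ has dimension $2D+2$.

The elements of $\PP_{D+1}$ vanishing on $Z$ form a space of dimension $2D+3$. Those that also vanish at the origin form a subspace of dimension $2D+2$, which must equal $sW_Z+tW_Z$. It contains $f_1,\dots,f_D$, so the basis is admissible.

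Finally, the defect is the dimension of $\{g\in\PP_{D-1}:tg\in W_Z\}$. These are the polynomials of $\PP_{D-1}$ that vanish at the points of $Z$ off the line $t=0$. Their values at the remaining points are free.
\end{proof}

\begin{theorem}\label{main}
Let $1\le k<d$, $0\le c\le d-k$ and $p\ge1$. An integer $N$ is the minimal time of some system \eqref{sys} with data $(d,k,c,p)$ if and only if it satisfies \eqref{range}. In particular, the largest finite minimal time is
\[
\begin{cases}
(d-k)(p+1)+1,&\text{if }p<d-k-\min\{c,1\},\\
d-k+1,&\text{if }c=0\text{ and }p\ge d-k,\\
d-k+1+p\min\{d-k,2c-1\},&\text{if }c\ge1\text{ and }p\ge d-k-1.
\end{cases}
\]
\end{theorem}

\begin{proof}
The number $1+\max\T=D+1+p\beta$ satisfies \eqref{range}, since $\beta\ge\eps$ and $c\le D$. So the last assertion follows from the first.

\textbf{Necessity:} Let $r^*=N$. Theorem~\ref{rank} gives $N-1\in\T$. The $kN$ columns of $X_0C,\dots,X_{N-1}C$ span $\R^d$, so $kN\ge d$. For $0\le n<q$ we have $X_nC=A^nC$. Hence the blocks with $q\le n<N$ span $\R^d$ modulo the controllable subspace of $(A,C)$. This gives $k(N-q)\ge c$ when $c\ge1$.

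\textbf{Sufficiency:} Let $N$ satisfy \eqref{range}. We distinguish three cases.

\smallskip
\emph{Case 1: $N\le D+1+\eps p$.} If $c=0$, then $k-1\le d-N\le(k-1)N$. Write $d=m_1+\dots+m_k$ with $m_1=N$ and $1\le m_l\le N$. The direct sum of the systems given by the lists $(1,s,\dots,s^{m_l-1})$ has the required data and minimal time.

Let $c\ge1$. By \eqref{range} we can write $c=c_1+\dots+c_k$ with
\[
0\le c_l\le N-q,\qquad c_1=\min\{c,N-q\}\ge1.
\]
Since $k\le d-c\le\sum_l(N-c_l)$, we can then write $d-c=m_1+\dots+m_k$ with
\[
1\le m_l\le N-c_l,\qquad m_1=\min\{N-c_1,\,D+1-c\}.
\]
Put $a_l=\min\{m_l-1,N-q-c_l\}$ and take the direct sum given by the admissible lists
\[
1,s,\dots,s^{m_l-1};\qquad s^{a_l}t,\dots,s^{a_l+c_l-1}t .
\]
The $l$th list has defect $c_l$. Its orders are distinct and smaller than $N$, because $m_l\le a_l+q\le N-c_l$.

We have $m_1+c_1\ge N-q+1$. This is clear if $c_1=N-q$ or $m_1=N-c_1$, and otherwise $m_1+c_1=D+1\ge N-p$. Hence $a_1=N-q-c_1$, and the first list contains an element of order $N-1$. So $r^*=N$.

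\smallskip
From now on, $n=N-1\ge D+1+\eps p$. It suffices to find an admissible list of length $D+1$, defect $c$ and minimal time $N$, since we may add $k-1$ summands given by the list $(1)$.

\smallskip
\emph{Case 2: the delay is long.} Write $n=a+bq$ with $(a,b)\in\Lambda$. Since $n\le D+bp$, we have $\eps<b\le\beta$. Thus $c\ge1$, $2\le b\le2c-1$ and $q\ge D$. Put $m=D+1-c$, so that $0\le m-1<q$.

If $b\le c$, let $a_0=\min\{a,m-1\}$ and $v=c-b-a+a_0$. Then $v$ equals $c-b$ or $D-a-b$, so $v\ge0$. Take the admissible list
\[
1,\dots,s^{m-1};\quad s^{a_0}t,\dots,s^{a_0}t^b;\quad
s^{a_0+1}t^b,\dots,s^at^b;\quad s^{a_0+1}t,\dots,s^{a_0+v}t .
\]
It consists of $m+c$ distinct monomials and has defect $c$. All exponents of $s$ are below $q$, since $a\le D-b$ and $a_0+v\le D-b$. So the orders are distinct, and the largest is $a+bq$.

If $b>c$, apply Lemma~\ref{core} with $\nu=b-c$. Here $1\le\nu\le c-1$ and $a+\nu\le m-1$. Take the admissible list
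\begin{gather*}
1,\dots,s^{a-1};\qquad s^ax_0,\dots,s^ax_\nu;\qquad s^{a+i}x_\nu\quad(1\le i\le m-1-a-\nu);\\
s^aw_0,\dots,s^aw_{\nu-1};\qquad s^at^iw_\nu\quad(0\le i\le c-\nu-1).
\end{gather*}
At $t=0$, the first line becomes $1,s,\dots,s^{m-1}$ and the $c$ entries of the second line vanish. So the defect is $c$. As $\nu<q$, Lemma~\ref{core} gives the orders
\[
0,\dots,m-1;\qquad q+a,\dots,q+a+\nu-1;\qquad a+(2\nu+1)q,\ a+(2\nu+2)q,\dots,a+bq.
\]
They are distinct, and the largest is $n$.

\smallskip
\emph{Case 3: the delay is short,} that is, $q\le D-\eps$. Write $n-\eps q=a+bq$ with $0\le a<q$. Among the representations $n=a'+b'q$ with $a',b'\ge0$, Euclidean division minimizes $a'+b'$. Hence $a+b\le D-\eps$. Also $n-\eps q\ge D+1-\eps>q$, so $b\ge1$ and $a+b\ge2$. Define
\[
P=(t-s^q)(1+t)^{D-\eps-q}+s^at^b .
\]
Then $\deg P=D-\eps$, $\ord P=n-\eps q$ and $P(s,0)=-s^q$.

As a polynomial in $s$ over $\R[t]$, $P$ is primitive: its leading coefficient is, up to sign, a power of $1+t$, and $P(s,-1)\neq0$. It satisfies Eisenstein's criterion at $t$, so it is irreducible in $\R[s,t]$. Let $\mathcal C$ be its set of real zeros other than the origin. This set misses the line $t=0$. It is infinite by the implicit function theorem, since $P(0,0)=0$ and $\partial_tP(0,0)=1$. A polynomial not divisible by $P$ has only finitely many zeros on $\mathcal C$.

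Put $M=\dim\PP_{D-1}$, $Z_0=\{(i,0):1\le i\le c\}$, and
\[
V_1=\{f\in\PP_{D-1}:f|_{Z_0}=0\},\qquad
V_2=\{f\in\PP_D:f|_{Z_0}=0,\ \ord f>n\}.
\]
Neither space contains a nonzero multiple of $P$. For $V_1$ this follows from $\deg P=D$ if $c=0$, and from $\deg P=D-1$ and $P(1,0)\ne0$ if $c\ge1$. A nonzero multiple of $P$ in $\PP_D$ is $\ell P$ with $0\ne\ell\in\PP_\eps$. Since $q\ge2$, we have $\ord\ell\le\eps q$, and so $\ell P\notin V_2$.

As $c\le D$, we have $\dim V_1=M-c$. We claim that $\dim V_2\le M-c$, or equivalently that $V_2$ has codimension at least $D+1+c$ in $\PP_D$. If $c=0$, this holds because $V_2$ meets $\operatorname{span}\{1,s,\dots,s^D\}$ trivially. If $c\ge1$, consider the $(2D+1)$-dimensional space of polynomials
\[
f=g(s)+th(s),\qquad \deg g\le D,\quad\deg h\le D-1.
\]
Here $\deg f(z,z^q)\le D-1+q\le n$. So $f\in V_2$ forces $g=-s^qh$ and $h(1)=\dots=h(c)=0$. The intersection with $V_2$ thus has dimension at most $D-c$, which proves the claim.

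Now choose $M-c$ distinct points of $\mathcal C$, one at a time. At each step, and for $j=1,2$, take a nonzero element of $V_j$ vanishing at the points already chosen, if there is one. Choose the new point outside the finitely many zeros of these elements on $\mathcal C$. Each surviving nonzero subspace loses one dimension, so at the end no nonzero element of $V_1$ or $V_2$ vanishes at all the chosen points.

Let $Z$ consist of these points and $Z_0$. Then $|Z|=M$, and restriction $\PP_{D-1}\to\R^Z$ is injective, hence bijective. Lemma~\ref{points} gives an admissible basis of $W_Z$ with defect $c$. Every nonzero element of $W_Z$ has order at most $n$, because $W_Z\cap V_2=\{0\}$. The element $t^\eps P\in W_Z$ has order $n$. Thus $r^*=N$.
\end{proof}

The same threshold determines when the rank condition of \cite{AM} is valid.

\begin{corollary}\label{valid}
Fix data $(d,k,c,p)$ as in Theorem~\ref{main}. The equivalence
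\[
r^*<\infty\iff\rank S=d
\]
holds for all systems with these data if and only if the delay is long.
\end{corollary}

\begin{proof}
By Lemma~\ref{deg}, $\rank S=d$ means that $F_\eta\ne0$ for all $\eta\neq0$. This is always necessary for $r^*<\infty$. For a long delay it is sufficient, since the proof of Theorem~\ref{rank} shows that each nonzero $F_\eta$ has its order in $\T$.

Let the delay be short. Put $D_0=q+\eps\le D$ and $c_0=\min\{c,D_0\}$. Choose $Z$ as in Case~3, with $D_0$, $c_0$ and $t-s^q$ in place of $D$, $c$ and $P$, using only the space $V_1$. Lemma~\ref{points} gives a linearly independent admissible list of length $D_0+1$ and defect $c_0$. Its span contains $t^\eps(t-s^q)$, which has infinite order.

We can lengthen such a list in two ways, keeping it independent and admissible. Appending $sf_i$, where $f_i(s,0)$ has maximal degree, preserves the defect. Appending $tf_i$, where $f_i$ has maximal degree, raises the defect by one. Since $c_0\le c$ and $D_0-c_0\le D-c$, we can reach length $D+1$ and defect $c$. Adding $k-1$ summands $(1)$ gives a system with $\rank S=d$ and $r^*=\infty$.
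\end{proof}

There is also a counterpart for differential equations. Relative controllability at time $T$ again means that $y(T)$ can be assigned arbitrarily, now with controls in $L^2$.

\begin{corollary}\label{cont}
Let $\sigma>0$ and $1\le k=\rank C<d$. Suppose that
\[
\dot y(\tau)=Ay(\tau)+By(\tau-\sigma)+Cu(\tau)
\]
is relatively controllable at some time. Then there is an integer $j$ such that it is relatively controllable exactly at the times $T>j\sigma$. If $c=0$, then $j=0$. For given $d,k$ and $1\le c\le d-k$, the possible values of $j$ are exactly $1,\dots,\min\{d-k,2c-1\}$.
\end{corollary}

\begin{proof}
Termwise differentiation shows that the fundamental matrix is
\[
X(\tau)=\sum_{0\le b\le\tau/\sigma}\ \sum_{a\ge0}\Q(a+b;b)\frac{(\tau-b\sigma)^{a+b}}{(a+b)!}.
\]
By variation of constants, $\eta$ is orthogonal to the reachable space at time $T$ exactly when $\eta^\top X(\tau)C=0$ on $[0,T)$. Examining the delay intervals in turn, this means that $F_\eta$ has no term $s^at^b$ with $b\sigma<T$. Hence $j$ is the largest second entry of a leading pair of some $F_\eta$.

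Lemmas~\ref{deg} and~\ref{key} give $j\le\min\{D,2c-\eps\}$. If $c\ge1$, some $\eta\ne0$ has $F_\eta(s,0)=0$, so $j\ge1$. To attain a given $j$, take the matrices supplied by Theorem~\ref{main} for $p=D$ and $N=(D-j)+jq+1$. By \eqref{small}, the largest second entry of a leading pair is then $\lfloor(N-1)/q\rfloor=j$.
\end{proof}

\section{A control function}\label{sec5}

The usual Gramian formula, used in \cite{AM}, can be restricted to instants that depend only on the data and on $r_1$.

\begin{theorem}
Let $r^*\le r_1<\infty$. Then
\[
\Gamma=\sum_{n\in\T,\ n<r_1}X_nCC^\top X_n^\top
\]
is positive definite. For any $\psi$ and $y^*\in\R^d$, the control
\[
u(r_1-1-n)=\begin{cases}C^\top X_n^\top\Gamma^{-1}\big(y^*-y_\psi(r_1)\big),&n\in\T,\\0,&n\notin\T,\end{cases}
\qquad n\in\Z_0^{r_1-1},
\]
gives $y(r_1)=y^*$. It is nonzero at no more than $(D+1)(\beta+1)$ instants.
\end{theorem}

\begin{proof}
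The matrix $\Gamma$ is the product of \eqref{test1} with its transpose, and \eqref{test1} has rank $d$ by Theorem~\ref{rank}. Substitution in \eqref{sol} gives $y(r_1)=y^*$. Finally, $|\T|\le|\Lambda|\le(D+1)(\beta+1)$.
\end{proof}

\section{Numerical examples}\label{sec6}

\begin{example}\label{ex1}
Let $e_1,e_2,e_3$ be the standard basis of $\R^3$, and take
\[
A=\begin{bmatrix}0&0&0\\1&0&0\\0&1&0\end{bmatrix},\qquad
B=\begin{bmatrix}0&0&0\\0&\gamma&0\\-1&0&0\end{bmatrix},\qquad C=e_1.
\]
Here $c=0$ and $\rank S=3$. For $p=1$, the vectors $X_0C,\dots,X_4C$ are $e_1,e_2,0,\gamma e_2,\gamma e_3$. If $\gamma\ne0$, then $r^*=5$, the largest possible value. If $\gamma=0$, all later vectors vanish and $r^*=\infty$, so the rank condition in \eqref{am} is not sufficient. For $p\ge2$ we have $r^*=3$, whereas \eqref{am} predicts $2p+3$.

The time in \eqref{am} can also be too small. The direct sum given by the lists $(1,t)$ and $(1)$ has $d=3$, $k=2$ and $r^*=p+2$, whereas \eqref{am} gives $(p+3)/2$.
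\end{example}

\begin{example}
Lemma~\ref{core} with $\nu=1$ gives the list $(1,\,s+t^2,\,t,\,t^3)$, that is, the system
\begin{align*}
y_1(r+1)&=u(r), & y_2(r+1)&=y_1(r)+y_3(r-p),\\
y_3(r+1)&=y_1(r-p), & y_4(r+1)&=y_2(r-p)-y_3(r).
\end{align*}
Its defect is $2$ and its orders are $0,1,q,3q$, so $r^*=3p+4$. The two directions missed by $(A,C)$ cost three delay intervals.
\end{example}

\begin{example}
For $d=6$ and $k=1$, Theorem~\ref{main} gives the following largest finite minimal times.
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
&$p=1$&$p=2$&$p=3$&$p=4$&$p=5$&$p=6$\\ \hline
$c=0$&11&16&21&26&6&6\\ \hline
$c=1$&11&16&21&10&11&12\\ \hline
$c=2$&11&16&21&18&21&24\\ \hline
$c\ge3$&11&16&21&26&31&36\\ \hline
\end{tabular}
\end{center}
The last row is the bound \eqref{maz}. For $c=2$ and $p=6$, the full set of finite minimal times is $\Z_9^{12}\cup\Z_{15}^{18}\cup\Z_{22}^{24}$.
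\end{example}

\section{Conclusion}

For real systems with a single delay and $1\le\rank C=k<d$, we have obtained:
\begin{itemize}
\item the exact set of minimal times for every $d$, $k$, $c$ and $p$;
\item the sharp threshold $p\ge d-k-\min\{c,1\}$ for the validity of the delay-independent rank condition;
\item a rank test at every terminal time, with a corresponding control function;
\item the exact range of critical times for the differential system, which is controllable, if at all, at every time beyond $2c-1$ delay intervals when $c\ge1$.
\end{itemize}

\begin{thebibliography}{99}

\bibitem{AM} J. A. Asadzade and N. I. Mahmudov, Necessary and sufficient conditions for relative controllability of discrete linear delay systems, arXiv:2508.13336 (2025).

\bibitem{Bea} A. Beauville, Determinantal hypersurfaces, \emph{Michigan Math. J.} 48 (2000), 39--64.

\bibitem{CRT} A. Causa, R. Re and T. Teodorescu, Some remarks on linear spaces of nilpotent matrices, \emph{Le Matematiche} 53 (1998), supplement, 23--32.

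\bibitem{Dib} J. Dibl\'ik, Relative and trajectory controllability of linear discrete systems with constant coefficients and a single delay, \emph{IEEE Trans. Automat. Control} 64 (2019), 2158--2165.

\bibitem{DKR} J. Dibl\'ik, D. Ya. Khusainov and M. R\r{u}\v{z}i\v{c}kov\'a, Controllability of linear discrete systems with constant coefficients and pure delay, \emph{SIAM J. Control Optim.} 47 (2008), 1140--1149.

\bibitem{Eis} D. Eisenbud, \emph{The Geometry of Syzygies}, Springer, 2005.

\bibitem{Kai} T. Kailath, \emph{Linear Systems}, Prentice-Hall, 1980.

\bibitem{Mah} N. I. Mahmudov, Delayed linear difference equations: the method of $\mathcal Z$-transform, \emph{Electron. J. Qual. Theory Differ. Equ.} (2020), no.~53, 1--12.

\bibitem{Maz} G. Mazanti, Relative controllability of linear difference equations, \emph{SIAM J. Control Optim.} 55 (2017), 3132--3153.

\bibitem{SLR} O. Sename, J.-F. Lafay and R. Rabah, Controllability indices of linear systems with delays, \emph{Kybernetika} 31 (1995), 559--580.

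\bibitem{SXL} H. Shi, G. Xie and W. Luo, Controllability analysis of linear discrete time systems with time delay in state, \emph{Abstr. Appl. Anal.} (2012), Article ID 490903.

\end{thebibliography}

\end{document}
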